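# SHARP MINIMAX RISK FOR HELLINGER BALLS ON LARGE FINITE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgé showed that, on an infinite space, no estimator based on $n$ i.i.d. observations has smaller maximal risk on a Hellinger ball than the centre of the ball. We determine what replaces this statement on a space with $k$ points. For every centre, radius $r$ and sample size $n$, the minimax risk for the squared Hellinger distance is given by a variational formula, with a relative error $O(k^{-1/40})$ that is uniform in all three. Birgé's theorem follows by letting $k\to\infty$.

As $k\to\infty$, the centre is asymptotically minimax if and only if $nr^2/k\to0$, and a single estimator attains the minimax accuracy in probability for all radii. For fixed $r<1$ and $k^{39/40}\ll n\ll k$, we give sharp bounds for the gain due to the observations. It is smallest, of order $n/k$, for the uniform centre, and largest, of order $\sqrt{n/k}$, for a point mass.

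**1. Introduction.** Let $\mathscr B(Q,r)$ be the closed Hellinger ball with centre $Q$ and radius $r\in(0,1]$. Birgé [2] proved that, when the underlying $\sigma$-field is infinite, every estimator $T$ based on $n$ i.i.d. observations satisfies

$$\sup_{P\in\mathscr B(Q,r)}P^n[h(T,P)\ge r-\eta]=1\qquad\forall\,\eta>0. \tag{1}$$

The minimax quadratic risk is therefore $r^2$. This leaves open how large the space must be for the observations to be useless, and what the risk is once they become useful.

On $k$ points, standard testing arguments give the order $\min(r^2,k/n)$, but a bound up to constants cannot decide whether the centre is minimax. Kamath, Orlitsky, Pichapati and Suresh [9] obtained sharp constants for smooth losses when the probabilities are bounded away from zero. Large alphabets are studied in [7] and [10] for other losses. I know of no sharp result for a ball with a general centre, where the expected counts may be of all orders at once.

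Theorem 1 gives such a result, uniformly in the centre, the radius and the sample size. It contains (1), and it shows that the centre is asymptotically minimax, as $k\to\infty$, exactly when $nr^2/k\to0$. Theorem 2 evaluates the formula in closed form in two regimes. Theorem 3 shows that the radius need not be known, for convergence in probability and without a rate. I have not tried to optimize the exponent $1/40$.

The approach is the minimax Bayes method of Pinsker [11] and of Donoho and Johnstone [3], combined with Poissonization as in [7]. The main additional work is to make the method uniform, by localizing arbitrary priors and by a differential inequality for the Bayes risk. The identity behind this inequality is a Poisson analogue of one in [6]; see [1] for related Poisson identities. The bias correction in Theorem 3 follows an idea used in [8].

We now fix the notation. We write $\varrho(P,Q)=\int\sqrt{dP\,dQ}$, $h^2=1-\varrho$, and

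$$R_n(Q,r)=\inf_T\sup_{P\in\mathscr B(Q,r)}\mathbb E_P\,h^2(T,P).$$

Except in Corollary 2, the space is $\{1,\dots,k\}$ with $k\ge2$, and $Q=(q_i)$. Put

$$u=(\sqrt{q_i})_{i\le k},\qquad c=1-r^2,\qquad \sigma^2=1-c^2,$$

so that $r^2\le\sigma^2\le2r^2$.

Let $X\ge0$ be a bounded random variable and, given $X$, let $N$ be Poisson with mean $tX^2$. Define

$$m_t(X)=\mathbb E\,\mathrm{Var}(X\mid N).$$

This is the Bayes risk for estimating $X$ from $N$. It is concave in the law of $X$, and $m_t(X)=m_1(\sqrt tX)/t$. A family of bounded nonnegative variables $X_1,\dots,X_k$ is called *$r$-feasible* if

$$\sum_i\mathbb EX_i^2=1,\qquad \sum_iu_i\,\mathbb EX_i\ge c. \tag{2}$$

Given the first condition, the second is equivalent to $\sum\mathbb E(X_i-u_i)^2\le2r^2$. The quantities that determine the risk are

$$V_t(r)=\sup_{r\text{-feasible}}\ \sum_im_t(X_i),\qquad s_n^2(Q,r)=1-\sqrt{1-V_n(r)}. \tag{3}$$

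The letter $C$ denotes absolute constants, and $0/0=0$.

**2. Construction of nearly least favourable priors.** We begin with two facts about a single Poisson variable.

LEMMA 1. *Let $N$ be Poisson with mean $y^2$, $y\ge0$, and let $\Delta=|\sqrt N-y|$. Then*

$$\mathbb E\Delta^2\le1,\qquad \mathbb E\Delta^4\le4,\qquad \mathbb E\Delta^8\le48. \tag{4}$$

*In particular, $\mathbb E[(\Delta+B)^2;\Delta>B]\le192B^{-6}$ for $B>0$.*

Proof. For $y>0$, the first bound follows from $\Delta\le|N-y^2|/y$. Chernoff's bound and the inequality $a\log(a/y^2)-a+y^2\ge(\sqrt a-y)^2$ give $\mathbb P[\Delta\ge x]\le2e^{-x^2}$. The other bounds follow. ∎

LEMMA 2. *Let $v=\mathrm{Var}X$, $m_t=m_t(X)$, $\hat X=\mathbb E[X\mid N]$ and $A_t=\mathbb E\hat X^2=\mathbb EX^2-m_t$. For $0<t\le t'$,*

$$m_t\le1/t,\qquad \mathbb E(X-\hat X)^4\le64/t^2, \tag{5}$$

$$0\le m_t-m_{t'}\le256\,(1/t-1/t'), \tag{6}$$

$$m_t\le\frac{v}{1+tv},\qquad v-m_t\ge t\Big(m_t^2+\frac{m_t^3}{A_t}\Big). \tag{7}$$

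Proof. We may assume $v>0$. Put $D=X-\sqrt{N/t}$. Then $X-\hat X=D-\mathbb E[D\mid N]$, and (5) follows from (4).

Let $\pi_j=e^{-tX^2}(tX^2)^j/j!$ and $g_j=\mathbb E[X\mid N=j]$, so that $m_t=\sum_j\mathbb E[\pi_j(X-g_j)^2]$. Since $X$ is bounded, we may differentiate term by term. The variation of $g_j$ contributes nothing, because $g_j$ minimizes the $j$-th term. Moreover, $\partial_t\pi_j=X^2(\pi_{j-1}-\pi_j)$, and $g_{j+1}$ is the mean of $X$ under the weight $X^2\pi_j$. Hence

$$m_t'=\sum_j\mathbb E\big[X^2\pi_j\{(X-g_{j+1})^2-(X-g_j)^2\}\big]=-\sum_j\mathbb E[X^2\pi_j]\,(g_{j+1}-g_j)^2 .$$

With $\hat S=\mathbb E[X^2\mid N]$ and $\hat\gamma=\mathrm{Cov}(X,X^2\mid N)$, this reads

$$-m_t'=\mathbb E[\hat\gamma^2/\hat S]. \tag{8}$$

We have $\hat\gamma=\mathbb E[(X-\hat X)^2(X+\hat X)\mid N]$. The Cauchy–Schwarz inequality gives $\hat\gamma^2\le4\hat S\,\mathbb E[(X-\hat X)^4\mid N]$. Thus $0\le-m_t'\le256/t^2$, which proves (6).

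In the other direction, $\mathbb E[X^3\mid N]\ge\hat S^2/\hat X$. Writing $\hat v=\mathrm{Var}(X\mid N)$, we get $\hat\gamma\ge\hat S\hat v/\hat X$, and so $\hat\gamma^2/\hat S\ge\hat v^2+\hat v^3/\hat X^2$. By the inequalities of Cauchy–Schwarz and Jensen,

$$-m_t'\ge m_t^2+m_t^3/A_t .$$

In particular $(1/m_t)'\ge1$, and $m_t\to v$ as $t\to0$. This gives the first part of (7). The second part follows by integration, since $m_t$ decreases and $A_t$ increases with $t$. ∎

PROPOSITION 1. *Let $z=t\sigma^2/k$. For every centre,*

$$\sigma^2(1-2\sqrt z)\le V_t(r)\le\frac{\sigma^2}{1+z},\qquad V_t(r)\ge\frac1{11}\min\Big(\sigma^2,\frac kt\Big). \tag{9}$$

*Moreover, for $r'\le r$ and $t\le t'$,*

$$(r'/r)^2V_t(r)\le V_t(r')\le V_t(r),\qquad 0\le V_t(r)-V_{t'}(r)\le256k\Big(\frac1t-\frac1{t'}\Big). \tag{10}$$

Proof. Monotonicity in $r$ is clear. Mixing the law of each $X_i$, with weight $(r'/r)^2$, with the point mass at $u_i$ turns an $r$-feasible family into an $r'$-feasible one. Concavity and (6) then give (10).

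A feasible family satisfies $\sum\mathrm{Var}X_i=1-\|\mathbb EX\|^2\le\sigma^2$. The upper bound in (9) follows from (7) and Jensen's inequality.

For the lower bounds, fix $\tau\in(0,1)$ and take $X_i=\gamma u_i+\alpha\zeta_i$, where $\zeta_i$ is Bernoulli with parameter $\tau$ and $\alpha=\sigma/\sqrt{k\tau}$. Put $w=\alpha\tau\sum u_i$, and choose $\gamma\ge0$ with $\gamma^2+2\gamma w=c^2$. Then $\sum\mathbb EX_i^2=1$ and $\sum u_i\mathbb EX_i=\gamma+w\ge c$.

The two conditional laws $f_0,f_1$ of the $i$-th count have affinity $e^{-t\alpha^2/2}$. By Cauchy–Schwarz,

$$m_t(X_i)=\alpha^2\tau(1-\tau)\sum_j\frac{f_0(j)f_1(j)}{(1-\tau)f_0(j)+\tau f_1(j)}\ge\alpha^2\tau(1-\tau)e^{-t\alpha^2}.$$

Hence $V_t(r)\ge\sigma^2(1-\tau)e^{-z/\tau}$. For $z<1$, the choice $\tau=\sqrt z$ gives the first bound in (9), which is trivial for $z\ge1$. For $z\le1/2$, the choice $\tau=1/2$ gives $V_t(r)\ge\sigma^2/(2e)$. For $z>1/2$, decrease $r$ until $z=1/2$ to get $V_t(r)\ge k/(4et)$. ∎

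A feasible family may meet its constraints through rare and very large values, and then it does not concentrate near the ball. The next proposition removes this difficulty.

PROPOSITION 2. *For $t>0$ and $L\ge1$, there is an $r$-feasible family such that each $X_i$ takes its values in an interval of length $L/\sqrt t$ and*

$$\sum_im_t(X_i)\ge V_t(r)-(CkL^{-3/4}+3)/t .$$

Proof. First consider one bounded variable $Y\ge0$, with $N$ Poisson of mean $Y^2$. Put $\Delta=|\sqrt N-Y|$ and $B=L^{1/8}$. For $a\in[0,L)$, let $J_a(y)=\lfloor(y+a)/L\rfloor$.

Let $g(j,N)$ be the projection of $\mathbb E[Y\mid J_a(Y)=j,N]$ on $[\sqrt N-B,\sqrt N+B]$. When the conditioning event is null, put $g(j,N)=\sqrt N$. The estimator $g(J_a(\sqrt N),N)$ depends on $N$ only, and its error is at most $\Delta+B$. If $\Delta\le B$ and $J_a(\sqrt N)=J_a(Y)$, its error is at most that of $\mathbb E[Y\mid J_a(Y),N]$. Therefore

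$$m_1(Y)\le\mathbb E\,\mathrm{Var}(Y\mid J_a(Y),N)+192B^{-6}+\mathbb E[(\Delta+B)^2;\,J_a(\sqrt N)\ne J_a(Y)].$$

For uniformly distributed $a$, the last event has conditional probability at most $\Delta/L$. For some $a$, the last two terms thus add up to at most $CL^{-3/4}$.

Now take a feasible family within $1/t$ of the supremum, and apply this to each $Y=\sqrt tX_i$. The law of $X_i$ becomes a finite mixture $\sum_j\omega_{ij}\nu_{ij}$ of laws carried by intervals of length $L/\sqrt t$, and

$$\sum_{i,j}\omega_{ij}m_t(\nu_{ij})\ge V_t(r)-(CkL^{-3/4}+1)/t .$$

Maximize the left side over nonnegative weights, keeping fixed the $k$ sums $\sum_j\omega_{ij}=1$ and the two sums in (2). The maximum is attained at a vertex, which has at most $k+2$ positive weights. So at most two indices $i$ retain more than one component.

For these indices, replace $X_i$ by the constant $(\mathbb EX_i^2)^{1/2}$. This preserves feasibility and, by (5), costs at most $2/t$. ∎

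**3. Minimax risk for Hellinger balls.** It is convenient to use the loss $d^2=1-\varrho^2$. For a nonzero $x\in\mathbb R_+^k$, let $P_x=(x_i^2/\|x\|^2)$. If $w$ is a unit vector in $\mathbb R_+^k$ and $\Pi_w$ is the projection on $w^\perp$, then

$$d^2(P_w,P_x)=\|\Pi_wx\|^2/\|x\|^2. \tag{11}$$

With $\psi(v)=1-\sqrt{1-v}$, we have $h^2=\psi(d^2)$, $r^2=\psi(\sigma^2)$ and $s_n^2=\psi(V_n)$. The function $\psi$ is increasing and convex, and $v/2\le\psi(v)\le v$. Also,

$$|\psi(v)-\psi(V)|\le4\psi(V)(x+\sqrt x),\qquad x=|v-V|/V. \tag{12}$$

Indeed, the left side is at most $\sqrt2\,|v-V|$ if $V\le1/2$, and it is always at most $|v-V|^{1/2}$.

THEOREM 1. *There is an absolute constant $C_0$ with the following property. Let $\varepsilon_k=C_0k^{-1/40}$. Let $k\ge2$, $n\ge1$, $Q$ and $0<r\le1$ be arbitrary, and put $s=s_n(Q,r)$. Every estimator $T$, randomized or not, satisfies*

$$\inf_{P\in\mathscr B(Q,r)}\mathbb E_P\big(s^2-h^2(T,P)\big)_+\le\varepsilon_ks^2, \tag{13}$$

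*and there is a nonrandomized estimator $T_r$ such that*

$$\sup_{P\in\mathscr B(Q,r)}\mathbb E_P\big(h^2(T_r,P)-s^2\big)_+\le\varepsilon_ks^2. \tag{14}$$

*In particular, $|R_n(Q,r)-s^2|\le\varepsilon_ks^2$.*

Proof. For bounded $k$, (13) is trivial when $C_0$ is large. So is (14), since either $Q$ or the empirical measure has maximal risk at most $\min(r^2,k/n)\le22s^2$. We therefore assume that $k$ is large, and put

$$\varepsilon=k^{-1/20},\qquad\delta=\varepsilon^3,\qquad V=V_n(r),\qquad z=n\sigma^2/k .$$

The function $T\mapsto(h^2(T,P)-s^2)_+$ is convex, so randomization can be removed from (14) by averaging. By (12) and Jensen's inequality, it suffices to prove

$$\inf_{P\in\mathscr B(Q,r)}\mathbb E_P(V-d^2(T,P))_+\le C\varepsilon V\quad\text{for every }T, \tag{15}$$

$$\sup_{P\in\mathscr B(Q,r)}\mathbb E_P(d^2(T,P)-V)_+\le C\varepsilon V\quad\text{for some randomized }T. \tag{16}$$

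Suppose first that $z\ge\varepsilon^2$. Then, by (9),

$$n\ge n\sigma^2\ge\varepsilon^{-18},\qquad k\varepsilon^3/n=\varepsilon^{-17}/n\le11\,\varepsilon V. \tag{17}$$

*Proof of (16) for $z\ge\varepsilon^2$.* Let $t=(1-\delta)n$ and $B=\varepsilon^{-1/2}$. Let $\mathscr D$ be the set of arrays $f_i(j)\ge0$, with $i\le k$ and $j\ge0$, such that $|\sqrt tf_i(j)-\sqrt j|\le B$. This set is convex, and compact in the product topology.

For a feasible family, with $N_i$ Poisson of mean $tX_i^2$, consider

$$\sum_i\mathbb E(f_i(N_i)-X_i)^2 .$$

This is convex and continuous in $f$, and affine in the laws of the $X_i$, which range over a convex set. The minimax theorem [4] therefore allows us to exchange the minimum over $f$ and the supremum over the laws.

For given laws, project each posterior mean on the interval permitted by $\mathscr D$. By Lemma 1, the resulting risk is at most $V_t(r)+192kB^{-6}/t$. By (10) and (17), this is at most $(1+C\varepsilon)V$. Hence one $f\in\mathscr D$ has risk at most $(1+C\varepsilon)V$ for every feasible family. In particular, this holds for the constant family $x=(\sqrt{p_i})$ whenever $P=(p_i)\in\mathscr B(Q,r)$.

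Draw an independent Poisson variable $K$ of mean $t$. Let $N_i$ be the counts among the first $K$ observations, imagining the sample extended when $K>n$. These counts are independent and Poisson with means $tp_i$. Put $f(N)=(f_i(N_i))_i$. Set $T=P_{f(N)}$ if $K\le n$ and $f(N)\ne0$, and $T=Q$ otherwise. By (11),

$$d^2(T,P)\le\|f(N)-x\|^2+1_{K>n}.$$

By (4), the standard deviation of $\|f(N)-x\|^2$ is at most $C\sqrt kB^2/t\le C\varepsilon^{-11}/n$. Chebyshev's inequality gives $\mathbb P[K>n]\le\varepsilon^{-6}/n$. Now (16) follows from (17).

*Proof of (15) for $z\ge\varepsilon^2$.* Put

$$t=(1+4\delta)n,\qquad r'^2=(1-3\delta)r^2,\qquad L=\varepsilon^{-4},\qquad \ell=L/\sqrt t .$$

Take the $r'$-feasible family of Proposition 2, with independent coordinates. By (10) and (17),

$$V':=\sum_im_t(X_i)\ge(1-C\varepsilon)V. \tag{18}$$

Let $S=\|X\|^2$ and $U=\|X-u\|^2$, so that $\mathbb ES=1$ and $\mathbb EU\le2r'^2$. If a variable $Y$ lies in an interval of length $\ell$ and $Y'$ is an independent copy, then

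$$\mathrm{Var}(Y^2)=\tfrac12\mathbb E[(Y-Y')^2(Y+Y')^2]\le2\ell^2\,\mathbb EY^2.$$

Thus $\mathrm{Var}S\le2\ell^2$ and $\mathrm{Var}U\le4\ell^2r^2$. The event

$$G=\{|S-1|\le\delta,\ U\le2(1-2\delta)r^2\}$$

therefore fails with probability at most $3\ell^2/(\delta^2r^2)\le6\varepsilon^4$. The identity

$$U=(\|X\|-1)^2+2\|X\|\,h^2(P_X,Q)$$

shows that $P_X\in\mathscr B(Q,r)$ on $G$.

Given $X$, draw a Poisson number $K$, of mean $tS$, of observations from $P_X$. On $G$ we have $tS\ge(1+2\delta)n$, and so $\mathbb P[K<n\mid X]\le1/(n\delta^2)\le\varepsilon^{12}$. The event $G'=G\cap\{K\ge n\}$ thus has probability at least $1/2$.

If $K\ge n$, apply $T$ to the first $n$ observations and write the result as $P_w$, with $w$ a unit vector in $\mathbb R_+^k$. Otherwise put $w=u$.

The counts $N_i$ are sufficient, and the pairs $(X_i,N_i)$ are independent. Let $\hat X_i=\mathbb E[X_i\mid N_i]$ and $Z=X-\hat X$. Given the observations and any randomization of $T$, the $Z_i$ are independent and centred, with variances at most $\ell^2$. Let $w'$ be the unit vector in the direction of $\Pi_w\hat X$, or $0$ if that vector vanishes. Then

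$$\begin{aligned}\|\Pi_wX\|^2&=\|\Pi_w\hat X\|^2+2\langle\Pi_w\hat X,Z\rangle+\|Z\|^2-\langle w,Z\rangle^2\\&\ge\|Z\|^2-\langle w',Z\rangle^2-\langle w,Z\rangle^2 .\end{aligned}$$

Each of the last two squares has expectation at most $\ell^2$. Moreover, $\mathbb E\|Z\|^2=V'$, and $\mathrm{Var}\|Z\|^2\le64k/t^2$ by (5). Hence

$$\mathbb E(V'-\|\Pi_wX\|^2)_+\le(8\sqrt k+2L^2)/t\le C\varepsilon V .$$

On $G$, (11) gives $d^2(P_w,P_X)\ge(1-\delta)\|\Pi_wX\|^2$. Together with (18), this yields

$$\mathbb E\big[(V-d^2(P_w,P_X))_+;\,G'\big]\le C\varepsilon V .$$

Given $X$ and $K\ge n$, the first $n$ observations have law $P_X^n$. The left side is therefore at least $\mathbb P[G']$ times the infimum in (15), which proves (15).

*The case $z<\varepsilon^2$.* By (9), $\sigma^2\le V/(1-2\varepsilon)$, so $T=Q$ satisfies (16). For (15), let $n'=\lceil k\varepsilon^2/\sigma^2\rceil\ge n$. Then $\varepsilon^2\le n'\sigma^2/k\le2\varepsilon^2$, and (9) gives $V_{n'}(r)\ge(1-3\varepsilon)V$. It remains to regard $T$ as an estimator based on $n'$ observations and to apply the case already proved. ∎

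Markov's inequality turns Theorem 1 into a statement of the type (1), together with its converse.

COROLLARY 1. *For $0<\eta<1$ and every estimator $T$,*

$$\sup_{P\in\mathscr B(Q,r)}P^n[h^2(T,P)\ge(1-\eta)s^2]\ge1-\varepsilon_k/\eta,$$

*whereas*

$$\sup_{P\in\mathscr B(Q,r)}P^n[h^2(T_r,P)\ge(1+\eta)s^2]\le\varepsilon_k/\eta .$$

*Consequently, if $g\ge0$ is continuous and increasing on $[0,1]$, the minimax risk for the loss $g\circ h$ is $g(s)+o(1)$ as $k\to\infty$, uniformly in $n$, $Q$ and $r$.*

COROLLARY 2. *Let an arbitrary measurable space be partitioned into nonempty measurable sets $A_1,\dots,A_k$. Then (13) holds on this space, with $s$ computed from $q_i=Q(A_i)$. In particular, (1) holds when the $\sigma$-field is infinite.*

Proof. Let $Q_i=Q(\cdot\mid A_i)$ if $q_i>0$, and let $Q_i$ be a point mass in $A_i$ otherwise. The map $p\mapsto\sum p_iQ_i$ is a Hellinger isometry which sends $(q_i)$ to $Q$. A sample from $\sum p_iQ_i$ can be simulated from a sample from $p$. Replacing $T$ by $(T(A_i))_i$ does not increase the loss. This proves the first assertion.

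On an infinite $\sigma$-field, $k$ is arbitrary. As $k\to\infty$, we have $\varepsilon_k\to0$ and, by (9), $s\to r$. Markov's inequality then gives (1). ∎

COROLLARY 3. *Let $k\to\infty$, with $n$, $r$ and $Q$ depending on $k$ in any way. Then $R_n(Q,r)/r^2\to1$ if and only if $nr^2/k\to0$. This is also the necessary and sufficient condition for the centre to be asymptotically minimax.*

Proof. If $z=n\sigma^2/k\to0$, then $s^2/r^2\to1$ by (9) and (12). Conversely, (9) and the convexity of $\psi$ give $s^2\le r^2/(1+z)$. Finally, the maximal risk of the centre is $\min(r^2,1-\min u_i)$, which lies between $(1-k^{-1/2})r^2$ and $r^2$. ∎

**4. The value of the observations and the case of an unknown radius.** The threshold in Corollary 3 is the same for all centres. We shall see that the gain brought by the observations is not.

For $N$ Poisson with mean $y^2$, put

$$b(y)=\mathbb E\sqrt N-y,\qquad \phi(y)=\mathbb E(\sqrt N-y)^2=-2y\,b(y).$$

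Both functions are continuous and bounded by $1$ in absolute value. By the central limit theorem and (4), $\phi(y)\to1/4$ as $y\to\infty$, and hence $b(y)\to0$.

LEMMA 3. *For every $\eta>0$ there is $\mu_0$ such that, for all $\mu\ge\mu_0$ and $y\ge0$,*

$$|\phi(y)-\tfrac14|+2|(y-\mu)\,b(y)|\le\eta\,[1+(y-\mu)^2].$$

Proof. For $y\ge\mu/2$, use the two limits above. For $y<\mu/2$, the left side is at most $1+2|y-\mu|$, while $|y-\mu|\ge\mu_0/2$. ∎

THEOREM 2. *Let $k\to\infty$, with $n$ and $Q$ depending on $k$, and put $\lambda=n/k$. In* (a) *and* (b), *assume that $r\in(0,1)$ is fixed, that $\lambda\to0$ and that $\lambda k^{1/40}\to\infty$.*

(a) *For all centres,*

$$(1+o(1))\,\frac{\sigma^4}{2c^3}\,\lambda\ \le\ r^2-R_n(Q,r)\ \le\ (1+o(1))\,\frac{\sigma^3}{c}\sqrt\lambda .$$

*The lower bound is attained by the uniform centre, and the upper bound by a point mass.*

(b) *Suppose that the empirical law of $kq_1,\dots,kq_k$ converges weakly to the law of a variable $\xi$ with $\mathbb P[\xi>0]>0$. Put*

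$$w_\beta(y)=\tfrac13\big(\sqrt{y^2+3\beta y}-y\big),\qquad W=w_\beta(c^2\xi),$$

*where $\beta>0$ is the unique solution of $\mathbb EW=\sigma^2$. Then*

$$r^2-R_n(Q,r)\sim\frac{\Gamma\lambda}{2c},\qquad\Gamma=\frac{\beta\sigma^2+\mathbb EW^2}{3}.$$

(c) *Let $r$ depend on $k$. If $n\min_iq_i\to\infty$ and $nr^2/k\to\zeta\in(0,\infty)$, then $R_n(Q,r)\sim r^2/(1+8\zeta)$.*

Proof. Write $V=V_n(r)$ and $z=\lambda\sigma^2$. In (a) and (b), Theorem 1 gives $R_n-s^2=o(\lambda)$. By (9), $V\to\sigma^2$, so

$$r^2-s^2=\sqrt{1-V}-c\sim(\sigma^2-V)/(2c).$$

It therefore suffices to evaluate $\sigma^2-V$.

For a feasible family, put $m_i=m_n(X_i)$, $A_i=\mathbb EX_i^2-m_i$, $M=\sum m_i$ and $D=\sigma^2-M$. Since $\sum\mathrm{Var}X_i\le\sigma^2$, (7) gives

$$D\ge n\sum_i\big(m_i^2+m_i^3/A_i\big). \tag{19}$$

(a) We have $\sum A_i=1-M$. By the inequalities of Cauchy–Schwarz and Jensen, (19) implies

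$$D\ge\lambda\Big(M^2+\frac{M^3}{1-M}\Big)=\frac{\lambda M^2}{1-M}.$$

Letting $M$ approach $V$ gives the lower bound. The upper bound follows from (9). The uniform centre is covered by (b).

Now let $Q$ be the point mass at $1$. Then $m_1\le1/n$ for the first coordinate, and feasibility forces $\sum_{i\ge2}\mathbb EX_i^2\le\sigma^2$. For $N$ Poisson with mean $y^2$, consider the estimator $f(N)=a^3+a\sqrt N$, where $0<a\le1/3$. Hölder's inequality gives $\mathbb E\sqrt N\ge y^2/\sqrt{1+y^2}$, and clearly $\mathbb E\sqrt N\le y^2$. Therefore

$$\mathbb Ef^2\le a^6+(a^2+2a^4)y^2,\qquad 2y\,\mathbb Ef\ge2a^3y+\frac{2ay^3}{\sqrt{1+y^2}}\ge4a^2(1-3a^2)y^2 .$$

For $y\le3a$, the last inequality follows from that between the arithmetic and geometric means. For $y>3a$, the second term alone suffices. Thus

$$\mathbb E(f(N)-y)^2\le a^6+(1-3a^2+14a^4)y^2 .$$

Apply this with $a=z^{1/4}$ to $y=\sqrt nX_i$ for $i\ge2$. We obtain $V\le\sigma^2(1-2\sqrt z+14z)+1/n$. Together with (9), this gives $\sigma^2-V\sim2\sigma^3\sqrt\lambda$.

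(b) The expectation $\mathbb Ew_\beta(c^2\xi)$ is continuous in $\beta$ and increases strictly from $0$ to $\infty$, so $\beta$ is well defined. The number $w=w_\beta(y)$ solves $2w+3w^2/y=\beta$ for $y>0$. It maximizes $\beta w-w^2-w^3/y$ over $w\ge0$, and it satisfies

$$w\le\beta/2,\qquad w^2/y\le\beta/3,\qquad w^2+w^3/y=(\beta w+w^2)/3 .$$

The maximum value $\Psi(y)$ is therefore bounded and continuous on $[0,\infty)$, with $\Psi(0)=0$, and

$$\beta\sigma^2-\mathbb E\Psi(c^2\xi)=\Gamma .$$

To bound $V$ from below, let $y_i=c^2kq_i$. Put $w_i=\gamma w_\beta(y_i)$ if $y_i\le\lambda^{-1/2}$, and $w_i=0$ otherwise. Choose $\gamma$ so that $k^{-1}\sum w_i=\sigma^2$; then $\gamma\to1$.

If $w_i=0$, let $X_i=cu_i$. Otherwise, let $X_i$ equal $(y_i+w_i)/\sqrt{ky_i}$ with probability $y_i/(y_i+w_i)$, and $0$ with the remaining probability. Then $X_i$ has mean $cu_i$ and variance $w_i/k$, so the family is feasible. For $w_i>0$, direct computation gives

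$$m_i=\frac{w_i/k}{1+\dfrac{w_i}{y_i+w_i}(e^{\theta_i}-1)},\qquad\theta_i=\lambda\frac{(y_i+w_i)^2}{y_i}.$$

The $\theta_i$ tend to $0$ uniformly. Hence

$$\sigma^2-V\le(1+o(1))\frac\lambda k\sum_i\big(w_i^2+w_i^3/y_i\big)\sim\Gamma\lambda .$$

Conversely, take feasible families with $D=\sigma^2-V+o(\lambda)$, so that $D\to0$. Since $\sum A_i=c^2+D$ and $\sqrt{A_i}\ge\mathbb EX_i$, we have

$$\sum_i(\sqrt{A_i}-cu_i)^2\le D .$$

The empirical law of the $kA_i$ thus converges to the law of $c^2\xi$. By (19) and the definition of $\Psi$,

$$\frac D\lambda\ge\frac1k\sum_i\Big[(km_i)^2+\frac{(km_i)^3}{kA_i}\Big]\ge\beta M-\frac1k\sum_i\Psi(kA_i)\longrightarrow\Gamma .$$

This proves (b). For the uniform centre, $W=\sigma^2$ and $\Gamma=\sigma^4+\sigma^6/c^2=\sigma^4/c^2$.

(c) Here $n/k\to\infty$, so $r\to0$ and $z\to2\zeta$. Let $\mu_i=\sqrt{nq_i}$, fix $\eta>0$, and put $\omega=4z/(1+4z)$. By Lemma 3, for large $k$, the estimator $\mu_i+\omega(\sqrt N-\mu_i)$ of $y$ has risk at most

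$$\omega^2/4+(1-\omega)^2(y-\mu_i)^2+\eta[1+(y-\mu_i)^2].$$

Feasibility gives $\sum\mathbb E(\sqrt nX_i-\mu_i)^2\le2nr^2\sim kz$. As $\eta$ is arbitrary, $nV\le(1+o(1))kz/(1+4z)$.

For the reverse inequality, let $Y$ have mean $0$, variance $1$, and a smooth compactly supported density with Fisher information at most $1+\eta$. A smoothly truncated and rescaled normal density will do. The family $X_i=cu_i+\sigma Y/\sqrt k$ is positive and feasible for large $k$.

The van Trees inequality [5] bounds the Bayes risk from below by the reciprocal of the sum of the mean Fisher information of the model and that of the prior. The Poisson law of mean $y^2$ has information $4$ in $y$. Hence $nV\ge k/(4+(1+\eta)/z)$. Thus $V\sim\sigma^2/(1+4z)$, and $s^2\sim V/2$ gives (c). ∎

On an infinite space, the centre is minimax for all radii at once. This property has an asymptotic counterpart on finite spaces.

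THEOREM 3. *There is a sequence $\varepsilon_k'\to0$ and, for all $k$, $n$ and $Q$, a randomized estimator $T^*$ such that, for every $0<r\le1$ and every $P\in\mathscr B(Q,r)$,*

$$P^n\big[h^2(T^*,P)\le(1+\varepsilon_k')\,s_n^2(Q,r)\big]\ge1-\varepsilon_k' .$$

Proof. By monotonicity we may take $r=h(P,Q)$, with $s_n=0$ if $P=Q$. Fix $0<\eta<1/10$ and put $\Lambda=nr^2/k$. By (9) and (12), the estimator $Q$ has loss at most $(1+o_\eta(1))s_n^2$ whenever $\Lambda\le3\eta$. Here $o_\eta(1)$ depends only on $\eta$ and tends to $0$ with it. If $n\le\eta k$, we therefore take $T^*=Q$.

Suppose that $n>\eta k$. We first estimate $\Lambda$. Draw an independent Poisson variable $K$ of mean $n/2$, and output $Q$ if $K>n$. This event has probability at most $2/(\eta k)$. As before, the counts $N_i$ among the first $K$ observations are independent and Poisson. Their means are $y_i^2=np_i/2$. With $\mu_i^2=nq_i/2$, we have $\sum(y_i-\mu_i)^2=k\Lambda$.

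Take $\mu_0$ from Lemma 3, applied with $\eta^2/2$. There is a bounded function $\chi$ such that

$$\sup_y|\mathbb E_y\chi(N)-b(y)|\le\eta^2/(4\mu_0).$$

Indeed, $b\in C_0[0,\infty)$, and the functions $\mathbb E_y(1-a)^N=e^{-ay^2}$, $0<a<1$, span a dense subspace of $C_0[0,\infty)$ by the uniqueness theorem for Laplace transforms. Put

$$g_\mu(N)=\begin{cases}(\sqrt N-\mu)^2-\frac14&\text{if }\mu\ge\mu_0,\\(\sqrt N-\mu)^2+2\mu\chi(N)&\text{if }\mu<\mu_0.\end{cases}$$

We have

$$\mathbb E_y(\sqrt N-\mu)^2-(y-\mu)^2=\phi(y)+2(y-\mu)b(y)=-2\mu\,b(y).$$

So $g_\mu(N)$ estimates $(y-\mu)^2$ with bias at most $\frac12\eta^2[1+(y-\mu)^2]$. By (4), its variance is at most $C_\eta[1+(y-\mu)^2]$, where $C_\eta$ depends only on $\eta$. By Chebyshev's inequality, $\hat\Lambda=k^{-1}\sum g_{\mu_i}(N_i)$ satisfies

$$|\hat\Lambda-\Lambda|\le\eta^2(1+\Lambda) \tag{20}$$

outside an event of probability at most $C'_\eta/k$.

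If $\hat\Lambda\le2\eta$, output $Q$. Under (20) we then have $\Lambda\le3\eta$, which is the case treated above.

Otherwise, output the estimator $T_{\hat r}$ of Theorem 1, where $\hat r$ is the smallest of the numbers $r_j=(1+\eta)^{-j/2}$, $j\ge0$, such that

$$r_j^2\ge\min\big(1,(1+3\eta)k\hat\Lambda/n\big).$$

Under (20) we now have $\Lambda\ge\eta$ and $|\hat\Lambda-\Lambda|\le2\eta\Lambda$. Hence $r^2\le\hat r^2\le(1+\eta)^6r^2$. This range contains at most seven of the $r_j$, and they do not depend on the data. By Corollary 1, outside an event of probability at most $7\varepsilon_k/\eta$, each of them satisfies

$$h^2(T_{r_j},P)\le(1+\eta)s_n^2(Q,r_j).$$

By (10) and (12), the right side is at most $(1+o_\eta(1))s_n^2(Q,r)$.

All these bounds are uniform in $n$, $Q$ and $P$. Letting $\eta$ tend to $0$ slowly enough with $k$ completes the proof. ∎
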